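# A Moon–Moser Inequality for the Spectral Radii of Clique Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rota Bulò and Pelillo bounded the clique number $\omega$ of a graph by means of the spectral radius $\lambda_k$ of the hypergraph whose vertices are the $k$-cliques and whose edges are the $(k+1)$-cliques. We ask how much their upper bound can improve when $k$ grows by one. We prove that every graph with $n$ vertices satisfies $(k+1)\lambda_k\le n+k\lambda_{k+1}$ for $1\le k<\omega$, with equality exactly for the regular complete multipartite graphs. This is the Moon–Moser inequality with spectral radii in place of average degrees. It yields a sequence of lower bounds on the clique number that starts from a bound of Wilf, never decreases, and ends at $\omega$. The proof rests on a comparison of consecutive spectral radii that holds in every finite simplicial complex. The same comparison gives a spectral form of de Caen's inequality for uniform hypergraphs.

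## 1 Introduction

Let $G$ be a simple graph on a set $V$ of $n$ vertices, and let $\omega$ be its clique number. A *$k$-clique* is a set of $k$ pairwise adjacent vertices, and $c_k$ denotes the number of $k$-cliques. For a clique $F$ we write $N(F)$ for its set of common neighbors, and we call $d(F)=|N(F)|$ the *degree* of $F$. For $0\le k\le\omega$, the average degree of a $k$-clique is $\bar d_k=(k+1)c_{k+1}/c_k$, and the largest such degree is denoted by $D_k$. In particular, $\bar d_0=D_0=n$.

Let $\rho$ be the spectral radius of $G$, and let $s$ be the sum of the entries of a nonnegative unit eigenvector for $\rho$. Wilf [1,2] proved that

$$\frac{n}{n-\rho}\le\frac{s^2}{s^2-\rho}\le\omega\le\rho+1 .$$

Rota Bulò and Pelillo [3] extended these bounds to a hierarchy. They considered the *$k$-clique $(k+1)$-graph* $H_k$. Its vertices are the $k$-cliques of $G$, and each $(k+1)$-clique gives an edge, formed by its $k$-subsets. We denote the spectral radius of $H_k$ by $\lambda_k$, normalized so that it equals the degree when $H_k$ is regular (see Section 2). Thus $\lambda_1=\rho$ and $\lambda_\omega=0$. The spectral radius used in [3] is $k!\,\lambda_k$.

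**Theorem 1 (Rota Bulò–Pelillo).** *Let $1\le k\le\omega$, and let $\mathbf x$ be a Perron vector of $H_k$ with $\|\mathbf x\|_{k+1}=1$. Then $L_k\le\omega\le U_k$, where*

$$U_k=\lambda_k+k,\qquad L_k=\psi_k^{-1}\left(\frac{\lambda_k}{\|\mathbf x\|_k^{k+1}}\right),$$

*and $\psi_k(t)=(t-k)\binom tk^{-1/k}$, an increasing function of $t\ge k$.*

Their proof uses a theorem of Sós and Straus [4], for which Snellman [5] recently supplied a missing step.

Each level of the hierarchy costs more to compute than the previous one. It was conjectured in [3] that the bounds never deteriorate as $k$ grows. We study the opposite question: *how much can one further level gain?* For average degrees the answer is classical [6]. We recall the proof, since we will reuse its counting step.

**Theorem 2 (Moon–Moser).** *For $1\le k<\omega$ we have $(k+1)\bar d_k\le n+k\bar d_{k+1}$.*

*Proof.* Let $K$ be a $(k+1)$-clique. A vertex outside $N(K)$ is a common neighbor of at most one $k$-subset $F$ of $K$, so $\sum_{F\subset K}d(F)\le n+k\,d(K)$. Sum over $K$. The right side becomes $c_{k+1}(n+k\bar d_{k+1})$, and the left side becomes $\sum_F d(F)^2\ge c_k\bar d_k^{\,2}=(k+1)c_{k+1}\bar d_k$. ∎

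Since $\bar d_k\le\lambda_k$, Theorem 2 gives no upper bound on $\lambda_k$. Moreover, the Perron vectors of $H_k$ and $H_{k+1}$ may be concentrated on different parts of $G$, and the analogue of Theorem 2 for the maximum degrees $D_k$ is false (see Section 6).

Several related results are known. Bollobás and Nikiforov [7] relate $\rho$ to the clique counts, using Theorem 2 among other tools. Liu and Bu [8] bound $\omega$ through a clique tensor indexed by vertices rather than by cliques. The closest result in form is due to Aharoni, Berger and Meshulam [9]. They proved $(k+1)\mu_{k-1}\le n+k\mu_k$, where $\mu_k$ is the *smallest* eigenvalue of the $k$-dimensional Laplacian of the clique complex; see [10,11] for extensions. That result concerns signed linear operators, whereas $\lambda_k$ is the *largest* eigenvalue of a nonnegative tensor whose order changes with $k$.

In this paper we prove that, for every graph and every $1\le k<\omega$,

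$$(k+1)\lambda_k\le n+k\lambda_{k+1},\qquad\text{or equivalently}\qquad U_k-U_{k+1}\le\frac{n-U_k}{k},$$

and we determine when equality holds. We then derive monotone lower bounds on the clique number, extend the inequality to uniform hypergraphs, and give some examples.

## 2 Clique Hypergraphs and the Perron Distribution

Our main tool uses only the fact that subsets of cliques are cliques. We therefore work in a finite *simplicial complex* $X$, that is, a family of subsets of $V$ closed under taking subsets. Let $X_k$ be the family of its $k$-element members. We write $F+w$ for $F\cup\{w\}$ and $F-w$ for $F\setminus\{w\}$, and we put

$$N(F)=\{w\notin F: F+w\in X\},\qquad d(F)=|N(F)| .$$

Once $k\ge1$ is fixed, the letters $F$, $K$ and $Q$ denote members of $X_k$, $X_{k+1}$ and $X_{k+2}$, respectively.

The hypergraph $H_k$ is defined as for graphs, and its spectral radius is

$$\lambda_k=\max_{\mathbf x\ge0,\ \mathbf x\ne0}\ \frac{(k+1)\sum_K\prod_{F\subset K}x_F}{\sum_F x_F^{k+1}} . \tag{1}$$

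We set $\lambda_k=0$ if $X_{k+1}$ is empty. A maximizer in (1) is a *Perron vector*. The all-ones vector shows that $\lambda_k$ is at least the average of the degrees $d(F)$, and the AM–GM inequality shows that it is at most their maximum.

Suppose that $X_{k+1}\neq\emptyset$. Fix a Perron vector $\mathbf x$ and put

$$y_F=x_F^{k+1},\qquad p(K)=\prod_{F\subset K}x_F .$$

Thus $p(K)$ is the geometric mean of the numbers $y_F$ with $F\subset K$. We scale $\mathbf x$ so that $\sum_Kp(K)=1$, and we call $p$ the *Perron distribution*. Its support is denoted by $\mathcal K$, and $\mathbb E$ denotes expectation with respect to $p$. The following facts are standard [12,13].

**Lemma 1.** *(i) For every $F$ we have $\sum_{K\supset F}p(K)=\lambda_k y_F$.*

*(ii) If $x_F>0$ and $K\supset F$, then $K\in\mathcal K$.*

*Proof.* If $x_F=0$, both sides of (i) vanish. Otherwise, (i) says that the derivative of the quotient in (1) with respect to $x_F$ is zero.

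If (ii) fails, then exactly $t$ of the entries indexed by subsets of $K$ vanish, where $1\le t\le k$. Replace them by $\varepsilon>0$. The numerator in (1) grows by at least a positive constant times $\varepsilon^t$, and the denominator grows by $t\varepsilon^{k+1}$. For small $\varepsilon$ the quotient increases, a contradiction. ∎

Any two $(k+1)$-subsets of a set $Q$ share a $k$-subset. Hence, by (ii), either all of them belong to $\mathcal K$ or none does. We denote by $\mathcal Q$ the family of those $Q$ for which all of them do.

## 3 Comparing Consecutive Spectral Radii

For $K\in X_{k+1}$ and $u\in K$, let

$$P_u(K)=N(K-u)\setminus N(K).$$

These are the vertices that can replace $u$ in $K$ but cannot be added to $K$. The vertex $u$ is one of them. Define

$$\delta(K)=\frac1{k+1}\sum_{F\subset K}d(F),\qquad e(K)=\frac1{k+1}\sum_{u\in K}|P_u(K)|=\delta(K)-d(K).$$

We call $e(K)$ the *exchange number* of $K$. The next result bounds the drop from $\lambda_k$ to $\lambda_{k+1}$ using only the Perron vector at level $k$.

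**Theorem 3 (Comparison).** *Let $X$ be a finite simplicial complex, and let $k\ge1$ satisfy $X_{k+1}\ne\emptyset$. Then, for every Perron vector $\mathbf x$ of $H_k$,*

$$\lambda_k\le\mathbb E\,\delta(K)\qquad\text{and}\qquad\lambda_k-\lambda_{k+1}\le\mathbb E\,e(K).$$

*The second inequality is strict unless, for each $K\in\mathcal K$, the entries $x_F$ with $F\subset K$ are all equal.*

The expected degrees $\mathbb E\,\delta(K)$ and $\mathbb E\,d(K)$ may overestimate $\lambda_k$ and $\lambda_{k+1}$. Both errors are controlled by differences between arithmetic and geometric means, and we will show that the first error is at least the second. This requires two lemmas. The first is the $m$-variable form of Popoviciu's inequality [14,15], which we prove for completeness.

**Lemma 2 (Popoviciu).** *Let $m\ge3$, let $\varphi:\mathbb R\to\mathbb R$ be convex, and let $t_1+\dots+t_m=0$. Then*

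$$(m-1)\sum_{i=1}^m\varphi\left(\frac{-t_i}{m-1}\right)\le\sum_{i=1}^m\varphi(t_i)+m(m-2)\varphi(0).$$

*Proof.* Equality holds for affine functions. On the finitely many points involved, $\varphi$ agrees with an affine function plus a nonnegative combination of functions $(t-c)_+$ and $(-t-c)_+$ with $c\ge0$. By the symmetry $t_i\mapsto-t_i$, it suffices to treat $\varphi(t)=(t-c)_+$, for which $\varphi(0)=0$.

The left side is then $\sum_i(-t_i-(m-1)c)_+$. Let $I$ index its positive terms. If $I$ is empty there is nothing to prove. Otherwise $|I|(m-1)\ge m-|I|$, and the left side equals

$$\sum_{i\notin I}t_i-|I|(m-1)c\ \le\ \sum_{i\notin I}(t_i-c)\ \le\ \sum_i\varphi(t_i).\qquad∎$$

**Lemma 3.** *Let $m\ge3$, and let $y_{uw}=y_{wu}>0$ for distinct $u,w\in\{1,\dots,m\}$. Put*

$$\bar y_w=\frac1{m-1}\sum_{u\ne w}y_{uw},\qquad p_w=\prod_{u\ne w}y_{uw}^{1/(m-1)},\qquad q_w=\prod_{u\ne w}p_u^{1/(m-1)} .$$

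*Let $a$ and $g$ be the arithmetic and geometric means of $p_1,\dots,p_m$. Then*

$$\frac1m\sum_w(\bar y_w-p_w)\frac{q_w}{p_w}\ \ge\ a-g .$$

*Proof.* Both sides are homogeneous of degree one, so we may assume $g=1$. Then $a\ge1$, and

$$q_w=p_w^{-1/(m-1)},\qquad \frac{q_w}{p_w}=p_w^{-m/(m-1)} .$$

We exchange the order of summation and apply AM–GM for each fixed $u$. Since $y_{uw}=y_{wu}$, this gives

$$\sum_w\bar y_w\frac{q_w}{p_w}=\sum_u\frac1{m-1}\sum_{w\ne u}y_{uw}\,p_w^{-m/(m-1)}\ \ge\ \sum_up_u\,q_u^{-m/(m-1)}=\sum_up_u^{\alpha},$$

where $\alpha=1+m/(m-1)^2$. Bernoulli's inequality $p_u^\alpha\ge1+\alpha(p_u-1)$ now yields

$$\frac1m\sum_w\bar y_w\frac{q_w}{p_w}\ \ge\ 1+\alpha(a-1). \tag{2}$$

On the other hand, Lemma 2 with $\varphi=\exp$ and $t_w=\log p_w$ gives

$$\frac1m\sum_wq_w\ \le\ 1+\frac{a-1}{m-1}. \tag{3}$$

Subtract (3) from (2). Since $\alpha-\frac1{m-1}=1+\frac1{(m-1)^2}>1$, the difference is at least $a-1$. ∎

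*Proof (Theorem 3).* For $K\in\mathcal K$ let

$$\gamma(K)=\frac1{k+1}\sum_{F\subset K}y_F-p(K).$$

By AM–GM, $\gamma(K)\ge0$, with equality only if the entries $x_F$ with $F\subset K$ are equal. Using both parts of Lemma 1,

$$\mathbb E\,\delta(K)=\frac{\lambda_k}{k+1}\sum_Fd(F)\,y_F=\frac{\lambda_k}{k+1}\sum_{K\in\mathcal K}\sum_{F\subset K}y_F .$$

Therefore

$$\mathbb E\,\delta(K)-\lambda_k=\lambda_k\sum_{K\in\mathcal K}\gamma(K), \tag{4}$$

which proves the first inequality.

For $Q\in\mathcal Q$, let $a(Q)$ and $g(Q)$ be the arithmetic and geometric means of the $k+2$ numbers $p(K)$ with $K\subset Q$. Double counting gives $\mathbb E\,d(K)=(k+2)\sum_{Q\in\mathcal Q}a(Q)$. Inserting the vector with entries $p(K)^{1/(k+2)}$ in (1) at level $k+1$ gives $\lambda_{k+1}\ge(k+2)\sum_{Q\in\mathcal Q}g(Q)$. Hence

$$\mathbb E\,d(K)-\lambda_{k+1}\le(k+2)\sum_{Q\in\mathcal Q}\bigl(a(Q)-g(Q)\bigr). \tag{5}$$

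To compare (4) with (5), we distribute each term $\lambda_k\gamma(K)$ among the sets $Q$ containing $K$. Let $K\in\mathcal K$ and $F\subset K$. In Lemma 1(i), keep only the sets $F+w$ with $w\in N(K)$. This discards at least the positive term $p(K)$, so

$$\lambda_k>\sum_{w\in N(K)}\frac{p(F+w)}{y_F}.$$

We average over the $k+1$ choices of $F$ and apply AM–GM for each $w$, obtaining

$$\lambda_k>\sum_{w\in N(K)}\frac{q(K,w)}{p(K)},\qquad\text{where}\quad q(K,w)=\prod_{F\subset K}p(F+w)^{1/(k+1)} .$$

Multiply by $\gamma(K)$, sum over $K$, and group the terms by $Q=K+w$. This gives

$$\lambda_k\sum_{K\in\mathcal K}\gamma(K)\ \ge\ \sum_{Q\in\mathcal Q}\ \sum_{w\in Q}\gamma(Q-w)\,\frac{q(Q-w,w)}{p(Q-w)}, \tag{6}$$

with strict inequality if some $\gamma(K)$ is positive.

Fix $Q\in\mathcal Q$, and apply Lemma 3 with $m=k+2$ and $y_{uw}=y_{Q-u-w}>0$. In the notation of that lemma,

$$p_w=p(Q-w),\qquad\bar y_w-p_w=\gamma(Q-w),\qquad q_w=q(Q-w,w).$$

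The last identity holds because the sets $F+w$ with $F\subset Q-w$ are exactly the sets $Q-u$ with $u\ne w$. Thus the inner sum in (6) is at least $(k+2)(a(Q)-g(Q))$. Together with (4) and (5), this shows that

$$\mathbb E\,\delta(K)-\lambda_k\ \ge\ \mathbb E\,d(K)-\lambda_{k+1},$$

strictly if some $\gamma(K)$ is positive. This is the second inequality. ∎

## 4 New Bounds for Graphs

We now let $X$ be the family of cliques of a graph. Our main result is the case $j=0$ of the following theorem. The other cases replace $n$ by a local quantity.

**Theorem 4 (Spectral Moon–Moser Inequality).** *Let $G$ be a graph with $n$ vertices and clique number $\omega$, and let $0\le j<k<\omega$. Then*

$$(k+1-j)\lambda_k\le D_j+(k-j)\lambda_{k+1}. \tag{7}$$

*In particular,*

$$(k+1)\lambda_k\le n+k\lambda_{k+1}. \tag{8}$$

*Equality holds in (8) if and only if $G$ is complete multipartite with parts of equal size. These graphs attain equality in (7) as well.*

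*Proof.* Let $K$ be a $(k+1)$-clique and $S$ a $j$-subset of $K$. A vertex of $P_u(K)$ is adjacent to every vertex of $K$ except $u$. Hence $N(K)$ and the sets $P_u(K)$ with $u\in K\setminus S$ are pairwise disjoint subsets of $N(S)$, and

$$D_j\ge d(K)+\sum_{u\in K\setminus S}|P_u(K)|. \tag{9}$$

Averaging over $S$ gives

$$D_j\ge d(K)+(k+1-j)\,e(K)=\delta(K)+(k-j)\,e(K).$$

We take expectations and apply Theorem 3. The result is $D_j\ge\lambda_k+(k-j)(\lambda_k-\lambda_{k+1})$, which is (7).

If $G$ is complete multipartite with $\omega$ equal parts, every $i$-clique has degree $n(1-i/\omega)$. This is then the value of both $D_i$ and $\lambda_i$, so equality holds in (7).

Conversely, suppose that equality holds in (8). Then (9), with $S=\emptyset$, is an equality for every $K\in\mathcal K$. So each vertex of $G$ is nonadjacent to at most one vertex of each $K\in\mathcal K$. The second inequality of Theorem 3 is also an equality. Hence $p(K)=y_F$ whenever $F\subset K\in\mathcal K$, and Lemma 1 gives

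$$d(F)=\lambda_k\qquad\text{whenever }F\subset K\in\mathcal K. \tag{10}$$

Let $K\in\mathcal K$ and $v\notin K$. We can insert $v$ into $K$ in place of its nonneighbor, or in place of any vertex if it has no nonneighbor in $K$. By Lemma 1(ii), the new clique again belongs to $\mathcal K$. Inserting a vertex $u$ if necessary, and then a neighbor $v$ of $u$ while keeping $u$, we see that every edge $uv$ lies in a member of $\mathcal K$.

Consequently no vertex is nonadjacent to both ends of an edge, so $G$ is complete multipartite. For an edge $uv$ inside $K\in\mathcal K$, the parts containing $u$ and $v$ are $P_u(K)$ and $P_v(K)$. By (10), both have size $\lambda_k-d(K)$. Thus all parts have the same size. ∎

Inequality (8) says that $(n-U_k)/k$ is nonincreasing for $1\le k\le\omega$. If the upper bound at level $k$ improves on the trivial bound $n$ by some amount, the next level can add at most a fraction $1/k$ of that amount. In particular $U_1-U_2\le n-U_1$, which agrees with the small gains on very dense graphs reported in [3].

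Since the sequence $\lambda_k$ cannot fall quickly and vanishes at $k=\omega$, Theorem 4 also bounds $\omega$ from below. For $0\le j<k\le\omega$ define

$$W_{j,k}=j+\frac{(k-j)D_j}{D_j-\lambda_k}.$$

The denominator is positive, because $\lambda_k\le D_k\le D_j-(k-j)$.

**Theorem 5 (Monotone Lower Bounds).** *For every graph and every $0\le j<\omega$,*

$$W_{j,j+1}\le W_{j,j+2}\le\dots\le W_{j,\omega}=\omega .$$

*For $j=0$ this reads*

$$\frac n{n-\rho}\le\frac{2n}{n-\lambda_2}\le\frac{3n}{n-\lambda_3}\le\dots\le\frac{\omega n}{n-\lambda_\omega}=\omega,$$

*and every step is strict unless $G$ is complete multipartite with equal parts. Moreover, $L_k\ge W_{0,k}$ for $1\le k\le\omega$.*

*Proof.* Inequality (7) can be rewritten as

$$\frac{D_j-\lambda_{k+1}}{k+1-j}\le\frac{D_j-\lambda_k}{k-j},$$

that is, $W_{j,k}\le W_{j,k+1}$. Also $W_{j,\omega}=\omega$, since $\lambda_\omega=0$. The strictness follows from the equality case of Theorem 4.

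For the last claim put $W=W_{0,k}\ge k$, so that $\lambda_k=n(W-k)/W$. For $1\le i<k$, the inequality $W_{0,i}\le W$ gives $\bar d_i\le\lambda_i\le n(W-i)/W$. Hence

$$c_k=\frac{\bar d_0\bar d_1\cdots\bar d_{k-1}}{k!}\le\binom Wk\left(\frac nW\right)^k .$$

If $\|\mathbf x\|_{k+1}=1$, Hölder's inequality gives $\|\mathbf x\|_k^{k+1}\le c_k^{1/k}$. Therefore $\lambda_k/\|\mathbf x\|_k^{k+1}\ge\psi_k(W)$, and so $L_k\ge W$. ∎

Thus the bounds $W_{0,k}$ do not improve on the $L_k$, but they provide a monotone floor for them which needs no eigenvector. In particular, every $L_k$ is at least Wilf's bound $n/(n-\rho)$. The bounds with $j\ge1$ can exceed $L_k$, as Section 6 shows.

Iterating (8) gives $\lambda_k\ge k\rho-(k-1)n$ for $k\le\omega$. In this comparison with the first level, $n$ can be lowered to $s^2$. As in Wilf's argument [2], the proof weights the vertices by the Perron vector of $G$; see [16] for a related use of weighted counting.

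**Theorem 6.** *For every graph and every $k\ge1$ we have $\lambda_k\ge k\rho-(k-1)s^2$. If the graph has an edge, this can be written in terms of Wilf's lower bound $L_1$ as*

$$\lambda_k\ge\rho\,\frac{L_1-k}{L_1-1}.$$

*Proof.* We may assume $k\rho>(k-1)s^2$. Let $\mathbf z$ be the eigenvector defining $s$. For a clique $C$ write $z^C=\prod_{v\in C}z_v$. Let $T_i$ be the sum of $z^C$ over all $i$-cliques, and put $t_i=(i+1)T_{i+1}/T_i$ when $T_i>0$. Then $t_1=\rho/s$.

Theorem 2 has the weighted form $(i+1)t_i\le s+i\,t_{i+1}$, valid when $T_{i+1}>0$. For integer weights it follows by replacing each vertex with an independent set of that size, and for real weights by scaling and continuity. By induction,

$$t_i\ge i\rho/s-(i-1)s>0\qquad(1\le i\le k). \tag{11}$$

Let $M=T_k^{-1}\sum_Fz^F\cdot\frac1k\sum_{v\in F}z_v$. The vertices not adjacent to $v$ have total weight $s-\rho z_v$. So $N(F)$ has weight at least $\rho\sum_{v\in F}z_v-(k-1)s$. Averaging with the weights $z^F/T_k$ gives

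$$t_k\ge k\rho M-(k-1)s. \tag{12}$$

Now insert $x_F=(z^F)^{1/k}$ in (1). The numerator is $(k+1)T_{k+1}$, and by AM–GM the denominator is at most $T_kM$. Hence $\lambda_k\ge t_k/M$. The claim follows from (11) if $M\le1/s$, and from (12) if $M\ge1/s$. The second form results from $L_1=s^2/(s^2-\rho)$. ∎

## 5 Extension to Uniform Hypergraphs

Let $\Gamma$ be an $r$-uniform hypergraph. A *clique* of $\Gamma$ is a vertex set all of whose $r$-subsets are edges. The cliques form a simplicial complex, so $\lambda_k$ and $U_k=\lambda_k+k$ are defined as before. We write

$$\varrho(\Gamma)=\max\Bigl\{r\sum_{A\in E(\Gamma)}\prod_{v\in A}z_v\ :\ \mathbf z\ge0,\ \|\mathbf z\|_r=1\Bigr\}$$

for the spectral radius of $\Gamma$ itself. De Caen [17] extended Theorem 2 to this setting. Combining his counting step with Theorem 3 gives the spectral counterpart.

**Theorem 7.** *Let $r\ge2$, and let $\Gamma$ be an $r$-uniform hypergraph with $n$ vertices, at least one edge, and clique number $\omega$. Then $(n-U_k)/\binom k{r-1}$ is nonincreasing for $r-1\le k\le\omega$. Consequently,*

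$$\frac{\varrho(\Gamma)}{\binom{n-1}{r-1}}\ \le\ \frac{\lambda_{r-1}}{n-r+1}\ \le\ 1-\frac{n-\omega}{(n-r+1)\binom\omega{r-1}} . \tag{13}$$

*Proof.* Let $r-1\le k<\omega$, and let $K$ be a $(k+1)$-clique. Each vertex of $K$ lies in exactly one set $P_u(K)$. If $w\notin K\cup N(K)$, there is an $(r-1)$-set $T\subset K$ such that $T+w$ is not an edge, and then $w\in P_u(K)$ is possible only for $u\in T$. Hence

$$(k+1)\,e(K)\le k+1+(r-1)\bigl(n-k-1-d(K)\bigr).$$

Substituting $d(K)=\delta(K)-e(K)$, we obtain

$$(k+2-r)\bigl(e(K)-1\bigr)\le(r-1)\bigl(n-k-\delta(K)\bigr).$$

We take expectations and apply Theorem 3, which gives $(k+2-r)(U_k-U_{k+1})\le(r-1)(n-U_k)$. Equivalently,

$$(k+2-r)(n-U_{k+1})\le(k+1)(n-U_k).$$

This is the stated monotonicity. Comparing $k=r-1$ with $k=\omega$, where $U_\omega=\omega$, gives the second inequality in (13).

For the first, let $\mathbf z$ attain $\varrho(\Gamma)$, and insert $x_F=\prod_{v\in F}z_v^{1/(r-1)}$ in (1) at level $r-1$. The numerator equals $\varrho(\Gamma)$. By AM–GM, the denominator is at most $\binom{n-1}{r-2}/(r-1)=\binom{n-1}{r-1}/(n-r+1)$. ∎

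Since $\varrho(\Gamma)$ is at least the average vertex degree, (13) contains de Caen's bound on the number of edges. For $r=2$ it is Wilf's inequality $\rho\le n(1-1/\omega)$. Deng, Hao and Li [18] obtained Wilf-type bounds under hypotheses ensuring that a maximum clique attains the Lagrangian of $\Gamma$. Theorem 7 needs no such hypothesis, but we do not claim that it is sharp for $r\ge3$.

## 6 Examples

We first compare $\lambda_k$ with the average and maximum degrees. Join a $k$-clique to an independent set of $n-k\ge2$ vertices. Then $H_k$ consists of $n-k$ edges meeting in a single vertex, and

$$\bar d_k<\frac{k+1}k,\qquad\lambda_k=(n-k)^{1/(k+1)},\qquad D_k=n-k .$$

For fixed $k$, these three quantities have different orders of magnitude. Since $D_{k+1}=0$, the inequality $(k+1)D_k\le n+kD_{k+1}$ fails.

Next, let $G$ be the complete graph on five vertices with one edge removed, so that $\omega=4$. The eigenvalue equations give $\lambda_1=1+\sqrt7$, $\lambda_2^3=\lambda_2^2+8$ and $\lambda_3=2^{1/4}$. Table 1 shows the resulting bounds.

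**Table 1.** The bounds for the complete graph on five vertices minus an edge.

| $k$ | $\lambda_k$ | $U_k$ | $(n-U_k)/k$ | $W_{0,k}$ |
|---|---|---|---|---|
| 1 | 3.646 | 4.646 | 0.354 | 3.692 |
| 2 | 2.395 | 4.395 | 0.303 | 3.839 |
| 3 | 1.189 | 4.189 | 0.270 | 3.936 |
| 4 | 0 | 4 | 0.250 | 4 |

Finally, let $G$ be the $h$-th power of the $n$-cycle, with $h\ge2$ and $n>3h$. It is $2h$-regular, with $nh$ edges and $n\binom h2$ triangles. Hence $\lambda_2\ge\bar d_2=3(h-1)/2$, and

$$W_{1,2}\ge1+\frac{4h}{h+3}.$$

This exceeds $4$ for $h\ge10$, whatever the value of $n$. On the other hand, $H_2$ is connected, so its Perron vector with $\|\mathbf x\|_3=1$ is unique [12] and therefore invariant under rotation. Its entries are then at most $n^{-1/3}$, which gives $\|\mathbf x\|_2^3\ge\sqrt n$. Since $\lambda_2\le2h$, the bound $L_2$ tends to $2$ as $n\to\infty$ with $h$ fixed.

## 7 Conclusions

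We have shown that the spectral radii of the clique hypergraphs of any graph obey the Moon–Moser inequality, with equality only for regular complete multipartite graphs. This gives a sharp limit on the gain from one further level of the upper bounds of Rota Bulò and Pelillo. It also gives monotone lower bounds computed from the same spectral radii. The underlying comparison holds in every finite simplicial complex, which allowed us to treat uniform hypergraphs as well.

One natural strengthening remains open. We do not know whether $D_j$ can be replaced by $\lambda_j$ in (7), with the convention $\lambda_0=n$. This amounts to asking whether the sequence $\lambda_0,\lambda_1,\dots,\lambda_\omega$ is always convex. Theorem 4 proves $2\lambda_k\le\lambda_{k-1}+\lambda_{k+1}$ for $k=1$, and for $2\le k<\omega$ whenever $H_{k-1}$ is regular.
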